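\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\I}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Round}{Round}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\cD}{\mathcal{D}}

\title{\large\bf Optimal Aggregation of Directed Acyclic Graphs\\ and the Price of Acyclicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging several estimated directed acyclic graphs (DAGs) guards against a poor choice of learner, but the average may contain cycles. In the equal-variance Gaussian model on $p$ nodes, \citet{wu} bound the risk of such an average by the risk of the best of $K$ candidates plus a remainder of order at least $pA^2\log K/n$. Here $A$ bounds all coefficients and $n$ is the validation sample size. We construct an aggregate that is always a DAG and satisfies an oracle inequality with leading constant one and remainder of order $(\sqrt{p\log K}+\log K)/n$. If cycles are allowed, a variant attains $\log K/n$. Both results hold in expectation and with high probability, and neither needs a bound on coefficients or condition numbers. They apply once $n\gtrsim p$, up to a factor $\log(ep)$ that disappears when $n\ge p^2\log^3(ep)$. For $n\gtrsim p^4$ and $\log K\le p^2$ we prove matching lower bounds, which determine the statistical price of acyclicity up to constants. We also show that no convex combination of the candidates can avoid the factor $pA^2$.
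\end{abstract}

\section{Introduction}\label{sec:intro}

Different structure-learning algorithms often return different DAGs from the same data. It is then natural to ask for one graph that is almost as good as the best of them. Fast rates in such problems come from averaging, since merely selecting a candidate can cost $n^{-1/2}$ \citep{jrt}. However, the set of DAGs is not convex, so averaging conflicts with the requirement that the answer be a DAG.

\citet{wu} proposed DAGgr, which averages candidate adjacency matrices $\bU^{(1)},\dots,\bU^{(K)}$ with exponential weights computed from $n$ validation points. Their main result, Theorem~1, states that the average $\widetilde\bU$ has predictive risk
\begin{equation}\label{eq:wu}
\E R(\widetilde\bU)\le\min_k\Big\{\E R(\bU^{(k)})+\frac{2\log(1/\pi_k)}{\lambda n}\Big\},
\end{equation}
where $\pi$ is a prior. All true and estimated coefficients must be bounded by $A$, and the learning rate must satisfy $\lambda\lesssim1/(pA^2)$. Cycles are removed afterwards by thresholding and pruning, and \eqref{eq:wu} does not cover the resulting DAG.

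Related work falls into three groups. The first is \textbf{model selection aggregation}, whose optimal remainder for bounded regression functions is $\log K/n$ \citep{tsybakov}. Progressive mixtures attain this rate in expectation \citep{catoni,jrt}. \citet{hrw} recently proved the same for exponential weights themselves, for bounded, Lipschitz and strongly convex losses. The star algorithm \citep{audibert} and $Q$-aggregation \citep{drz,lr} attain it with high probability. So do other rules built on segments or midpoints \citep{gl,mendelson,krv}, some of which allow unbounded data. The second group is \textbf{averaging of graphs}. \citet{wp} aggregate bootstrap DAGs in structural Hamming distance. \citet{llz} preserve acyclicity by using nested candidates, and prove asymptotic optimality under bounds on singular values. The third is \textbf{learning equal-variance DAGs} without a list of candidates. The true graph minimizes the squared-error risk among DAGs \citep{lb,aaz}, and it can be recovered when its edges are strong enough \citep{gta,dky}.

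These results leave two gaps. The aggregation rules of the first group return convex combinations, and we show that every such rule suffers the factor $pA^2$ in \eqref{eq:wu}. Moreover, we know of no oracle inequality with leading constant one and a $1/n$ remainder for an acyclic aggregate of arbitrary candidates, apart from what follows by estimating all of the roughly $p^2$ parameters afresh.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{An acyclic aggregate with a fast rate.} We give a DAG-valued procedure whose remainder is of order $(\sqrt{p\log K}+\log K)/n$, with no boundedness assumption (Theorem~\ref{thm:main}). The main tool rounds any Gaussian distribution to an equal-variance DAG at a cost of order $p/n$ rather than $p^2/n$ (Lemmas~\ref{lem:round} and~\ref{lem:order}).
\item \emph{A dimension-free bound.} If cycles are allowed, as they are in \eqref{eq:wu}, a variant removes the factor $pA^2$ altogether. No choice of averaging weights can do this (Theorem~\ref{thm:hull}).
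\item \emph{Minimax optimality.} Both remainders are optimal up to constants for $n\gtrsim p^4$ (Theorem~\ref{thm:minimax}). Already with two candidates, acyclicity costs a factor of order $\sqrt p$.
\end{enumerate}

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:method} describes the procedure. Sections~\ref{sec:theory} and~\ref{sec:lower} contain the upper and lower bounds. Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in the appendix.

\section{Model Setup}\label{sec:setup}

Let $\cD$ be the set of weighted adjacency matrices of DAGs on $\{1,\dots,p\}$. As in \citet{wu}, the random vector $\bm X\in\mathbb R^p$ satisfies
\begin{equation}\label{eq:model}
\bm X=\bU^\top\bm X+\bm\epsilon,\qquad \bm\epsilon\sim N(\m0,\sigma^2\bI),\qquad\bU\in\cD,
\end{equation}
with $\bU$ and $\sigma$ unknown. Let $\Sig$ be the covariance of $\bm X$. The risk of a matrix $\bV$ is
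\[
R(\bV)=\E_{\bm X}\|\bm X-\bV^\top\bm X\|^2=\tr(\Sig\Om_{\bV}),\qquad\Om_{\bV}=(\bI-\bV)(\bI-\bV)^\top .
\]
Acyclicity gives $\det\Om_{\bV}=1$ for $\bV\in\cD$, and $\det\Sig=\sigma^{2p}$.

We are given candidates $\bU^{(1)},\dots,\bU^{(K)}\in\cD$, positive prior weights $\pi_k$ summing to one, and $n$ independent copies of $\bm X$. The candidates are treated as fixed. If they were fitted on an independent training sample, the upper bounds below apply conditionally on that sample, and taking expectations gives bounds of the form \eqref{eq:wu}. Write
\[
R_k=R(\bU^{(k)}),\qquad\Om_k=\Om_{\bU^{(k)}},\qquad y_k=\log(e/\pi_k).
\]

For an ordering $\tau$ of the nodes, let $\cD_\tau\subset\cD$ be the linear space of matrices whose edges all point forward in $\tau$. Let $\sigma^2v_j^\tau$ be the conditional variance of $X_j$ given its predecessors in $\tau$. Then $\prod_jv_j^\tau=1$. With $\phi(t)=t-1-\log t\ge0$, it follows that
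\begin{equation}\label{eq:G}
\min_{\bV\in\cD_\tau}R(\bV)=\sigma^2\{p+G(\tau)\},\qquad G(\tau)=\sum_{j=1}^p\phi(v_j^\tau).
\end{equation}
A topological ordering $\tau^*$ of $\bU$ has $v_j^{\tau^*}=1$ for all $j$.

\paragraph{Notation.} For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For vectors, $\langle\m a,\m b\rangle_{\Sig}=\m a^\top\Sig\m b$, with norm $\|\cdot\|_{\Sig}$. We write $t_+=\max(t,0)$ and $\I(\cdot)$ for an indicator. The letters $C,c$ denote positive absolute constants that may change from line to line. Finally,
\[
\nu=\begin{cases}1,&n\ge p^2\log^3(ep),\\ \log(ep),&\text{otherwise,}\end{cases}
\qquad
\psi(y)=\frac{\nu\sqrt{py}+y}{n},\qquad
\psi_0(y)=\Big(1+\frac{p\nu}{n}\Big)\frac yn .
\]

\section{Aggregation by Acyclic Rounding}\label{sec:method}

The procedure chooses two candidates, averages their precision matrices, and converts the average into a DAG. It splits the validation data into disjoint parts $\mathcal S_1,\mathcal S_2$, each of size $m=\lfloor n/2\rfloor$. The second part is used only for the conversion.

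\begin{defn}[Acyclic rounding]
Let $\Om$ be positive definite and let $\tau$ be an ordering. Write the Cholesky factorization
\[
\Om=(\bI-\m W)\diag(a_1,\dots,a_p)(\bI-\m W)^\top,\qquad\m W\in\cD_\tau,\quad a_j>0.
\]
Let $\widehat{\m W}$ be the least squares fit over $\cD_\tau$ on $\mathcal S_2$. Then $\Round_\tau(\Om)\in\cD_\tau$ is the matrix with columns
\[
(1-t_j)\m w_j+t_j\widehat{\m w}_j,\qquad t_j=(1-a_j)_+ .
\]
\end{defn}

\begin{algorithm}[!ht]
\caption{Aggregation by acyclic rounding}\label{alg}
{\bf Input:} candidates $\bU^{(k)}$, prior weights $\pi_k$, samples $\mathcal S_1,\mathcal S_2$.
\begin{itemize}
\item {\bf Step 1: Scale.} Let $\m S=m^{-1}\sum_{i\in\mathcal S_1}\m x_i\m x_i^\top$ and $\widehat R(\bV)=\tr(\m S\Om_{\bV})$. Put $\widehat\sigma^2=(\det\m S)^{1/p}$ and $\m T=\m S/\widehat\sigma^2$.
\item {\bf Step 2: Ordering.} Regress $X_j$ on its predecessors in $\tau$, using $\mathcal S_1$. Let $\mathrm{RSS}_j^\tau$ be the residual sum of squares, and let $m_j^\tau$ be $m$ minus the number of predecessors. Choose $\widehat\tau$ to minimize $\sum_j\mathrm{RSS}_j^\tau/m_j^\tau$.
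\item {\bf Step 3: Gains.} For each pair $(k,l)$, including $k=l$, let $\Om_{kl}=(\Om_k+\Om_l)/2$. Let $\lambda_i$ be the eigenvalues of $\m T^{1/2}\Om_{kl}\m T^{1/2}$. Define $\Om^\circ_{kl}$ by requiring that $\m T^{1/2}\Om^\circ_{kl}\m T^{1/2}$ have the same eigenvectors, with eigenvalues $\min(\lambda_i,4)$. With $\gamma=C_1p\nu/n$, set
\[
\Gamma_{kl}=\log\det\Om_{kl}+\frac14\sum_i(\lambda_i-4)_+,\qquad g_{kl}=\frac{\widehat\sigma^2}2(\Gamma_{kl}-\gamma)_+ .
\]
\item {\bf Step 4: Pair selection.} Let $Q_k=\widehat R(\bU^{(k)})+C_2\widehat\sigma^2\psi(y_k)$. Choose $(\hat k,\hat l)$ to minimize $Q_k+Q_l-g_{kl}$, breaking ties in favor of pairs with $k=l$.
\item {\bf Step 5: Rounding.} Set $\bV=\bU^{(\hat k)}$ if $g_{\hat k\hat l}=0$, and $\bV=\Round_{\widehat\tau}(\Om^\circ_{\hat k\hat l})$ otherwise.
\item {\bf Step 6: Safeguard.} Let $\bV_0$ minimize $\widehat R$ over $\cD_{\widehat\tau}$. If $\widehat R(\bV)>2\widehat R(\bV_0)$, replace $\bV$ by $\bV_0$.
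\end{itemize}
{\bf Output:} the DAG $\widehat\bU=\bV$.
\end{algorithm}

Algorithm~\ref{alg} gives the full procedure. In Step~3, $\Gamma_{kl}$ is the risk saved by averaging and clipping, and $\gamma$ bounds the cost of returning to a DAG. Step~6 is needed only for the bounds in expectation.

Several ingredients are borrowed. Step~2 is the minimum-trace criterion \citep{lb,aaz} with a degrees-of-freedom correction. Averaging precision matrices amounts to averaging log-densities, as in \citet{bddf}, and $\log\det\Om_{kl}$ is the S-divergence between $\Om_k$ and $\Om_l$ \citep{sra}. Step~4 is a two-point form of $Q$-aggregation, close to the midpoint rules cited above. The move toward least squares in the rounding is in the spirit of \citet{js}.

\subsection{Tuning and an Unconstrained Variant}

The constants $C_1,C_2$ are absolute and are fixed in the proof. The algorithm needs no knowledge of $\sigma$, of a coefficient bound, or of the confidence level. Step~2 can be solved with $O(p2^p)$ regressions by dynamic programming \citep{sm}. The other steps take polynomial time.

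If cycles are acceptable, plain midpoints may also be used. Put
\[
d_{kl}=\tfrac18\tr\{(\bU^{(k)}-\bU^{(l)})^\top\m S(\bU^{(k)}-\bU^{(l)})\}.
\]
The \emph{unconstrained variant} runs Step~4 with $\psi_0$ in place of $\psi$ and $\max(g_{kl},d_{kl})$ in place of $g_{kl}$. In Step~5 it takes $\bV=(\bU^{(\hat k)}+\bU^{(\hat l)})/2$ if $d_{\hat k\hat l}\ge g_{\hat k\hat l}$, and $\bV=\Round_{\widehat\tau}(\Om^\circ_{\hat k\hat l})$ otherwise. Its output $\widehat\bU_0$ has zero diagonal.

\section{Theoretical Properties}\label{sec:theory}

We first state the oracle inequalities and then prove the rounding lemma on which they rest.

\begin{thm}\label{thm:main}
There are absolute constants $C_0,C_1,C_2,C,c>0$ for which the following holds. Let $n\ge C_0p$. Let $\bU\in\cD$, $\sigma>0$, the candidates in $\cD$ and the prior be arbitrary, and let $x\in[1,cn]$.
\begin{itemize}
\item[(a)] The output $\widehat\bU$ of Algorithm~\ref{alg} is a DAG, and
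\[
\E R(\widehat\bU)\le\min_k\Big\{R_k+C\sigma^2\,\frac{\nu\sqrt{p\log(e/\pi_k)}+\log(e/\pi_k)}{n}\Big\}.
\]
With probability at least $1-e^{-x}$, $R(\widehat\bU)\le\min_k\{R_k+C\sigma^2\psi(y_k+x)\}$.
\item[(b)] The unconstrained variant satisfies
\[
\E R(\widehat\bU_0)\le\min_k\Big\{R_k+C\sigma^2\Big(1+\frac{p\nu}n\Big)\frac{\log(e/\pi_k)}{n}\Big\}.
\]
With probability at least $1-e^{-x}$, $R(\widehat\bU_0)\le\min_k\{R_k+C\sigma^2\psi_0(y_k+x)\}$.
\end{itemize}
\end{thm}

\begin{remark}[Comparison with DAGgr]
Condition (C2) of \citet{wu} implies $1/\lambda\ge36pA^2(1+8\sqrt2\,d_1^2)$, where their moment constant satisfies $d_1\ge\sigma^2$. The remainder in \eqref{eq:wu} is therefore at least $72\sigma^2pA^2\log(1/\pi_k)/n$. Take a uniform prior, $K\ge2$ and $A\ge1$. Part~(b) gains a factor of order $pA^2$ once $n\gtrsim p\log(ep)$. Part~(a) gains a factor of order $A^2\min\{p,\sqrt{p\log K}/\nu\}$ and also returns a DAG. The condition $n\ge C_0p$ is not imposed in \eqref{eq:wu}, but it holds whenever the remainder there is small compared with $\sigma^2$.
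\end{remark}

\begin{remark}[Why acyclicity matters for the risk]
Let $P_{\bV}$ be the law of \eqref{eq:model} with matrix $\bV$. For $\bV\in\cD$ we have $R(\bV)-R(\bU)=2\sigma^2\,\mathrm{KL}(P_{\bU}\|P_{\bV})$. Part~(a) is thus also a Kullback--Leibler oracle inequality within the model. This identity fails for cyclic matrices, whose risk can be lower than that of the true graph. If all candidates share a topological ordering, then $\widehat\bU_0$ is a DAG too, and part~(b) has the same interpretation.
\end{remark}

\subsection{The Cost of Acyclic Rounding}

Both procedures are unchanged when the data are multiplied by a positive constant, so from now on we take $\sigma=1$. Let $\bI+\bZ$ and $\bI+\bZ'$ be the empirical second-moment matrices of the noise $\bm\epsilon$ on $\mathcal S_1$ and $\mathcal S_2$. With $\delta=10^{-3}$, define
\[
\mathcal E_1=\{\|\bZ\|\le\delta\},\qquad\mathcal E_2=\{\|\bZ'\|\le\delta\},\qquad F(\Om)=\tr(\Sig\Om)-\log\det\Om .
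\]
On $\mathcal E_i$, the second-moment matrix of $\mathcal S_i$ lies between $(1-\delta)\Sig$ and $(1+\delta)\Sig$. We will use the elementary bounds
\begin{equation}\label{eq:phi}
\phi(t)\ge c\min\{(t-1)^2,|t-1|\}\quad(t>0),\qquad\phi(t)\le(t-1)^2\quad(t\ge1/2).
\end{equation}

\begin{lem}\label{lem:round}
Let $m\ge p$. Fix a positive definite $\Om$, an ordering $\tau$ and $0<x\le n$. On $\mathcal E_2$, outside an event of probability at most $e^{-x}$,
\[
R(\Round_\tau(\Om))\le F(\Om)+C\{G(\tau)+x/n\}.
\]
\end{lem}

\begin{proof}
Label the nodes in the order $\tau$ and write $v_j=v_j^\tau$. Let $\m w_j^*$ be the population regression vector of $X_j$ on its predecessors. Put $\m f_j=\m w_j-\m w_j^*$ and $\bm\xi_j=\widehat{\m w}_j-\m w_j^*$. Then
\begin{align*}
F(\Om)&=\sum_j\{a_j(v_j+\|\m f_j\|_{\Sig}^2)-\log a_j\},\\
R(\Round_\tau(\Om))&=\sum_j\{v_j+\|(1-t_j)\m f_j+t_j\bm\xi_j\|_{\Sig}^2\}.
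\end{align*}
Let $b_j=t_j(1-t_j)\in[0,1/4]$. Since $a_j\ge1-t_j$, we have $(1-t_j)^2-a_j\le-b_j$. Hence $R(\Round_\tau(\Om))-F(\Om)$ is at most
\begin{equation}\label{eq:twosums}
\sum_j\{(1-a_j)v_j+\log a_j+t_j^2\|\bm\xi_j\|_{\Sig}^2\}+\sum_jb_j\{2\langle\m f_j,\bm\xi_j\rangle_{\Sig}-\|\m f_j\|_{\Sig}^2\}.
\end{equation}

\emph{First sum.} Whiten the predecessors of $j$ and normalize the population residual of $X_j$. On $\mathcal E_2$, the joint empirical second-moment matrix of these variables is within $\delta$ of the identity. The normal equations then give
\[
\|\bm\xi_j\|_{\Sig}^2\le v_j\delta^2/(1-\delta)^2\le v_j/4 .
\]
If $a_j\ge1$, the $j$th term equals $\phi(v_j)-\phi(a_jv_j)\le\phi(v_j)$. If $a_j<1$, then $\log a_j\le-t_j-t_j^2/2$, so the term is at most
\[
\tfrac54t_j(v_j-1)_+-\tfrac14t_j^2\le\min\{\tfrac54|v_j-1|,\tfrac{25}{16}(v_j-1)^2\}\le C\phi(v_j).
\]
The first sum is therefore at most $CG(\tau)$.

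\emph{Second sum.} The vector $\bm\xi_j$ depends only on the first $j$ columns of the data in $\mathcal S_2$. Given the first $j-1$ columns, $\langle\m f_j,\bm\xi_j\rangle_{\Sig}$ is a centered Gaussian variable. Its conditional variance $s_j^2$ satisfies $s_j^2\le2v_j\|\m f_j\|_{\Sig}^2/m$ on $\mathcal E_2$. Let $\mu=m/\max_jv_j$, which is deterministic. Successive conditioning gives
\[
\E\exp\Big(2\mu\sum_jb_j\langle\m f_j,\bm\xi_j\rangle_{\Sig}-2\mu^2\sum_jb_j^2s_j^2\Big)=1 .
\]
By Markov's inequality, the exponent is at most $x$ with probability at least $1-e^{-x}$. On $\mathcal E_2$ we have $2\mu b_j^2s_j^2\le b_j\|\m f_j\|_{\Sig}^2$, so the second sum in \eqref{eq:twosums} is then at most $x/\mu$. Finally, $v\le2+2\phi(v)$ and $x\le n$ give
\[
x/\mu\le2\{1+G(\tau)\}x/m\le C\{G(\tau)+x/n\}.\qedhere
\]
\end{proof}

\begin{remark}[Where the square root comes from]
Rounding pays for the error in the ordering, but not for the estimation of $p^2$ coefficients. Lemma~\ref{lem:order} bounds this cost by a multiple of $p\nu/n$, without recovering the true ordering. Averaging is thus worthwhile when $\Gamma_{kl}>\gamma$. For closer pairs, the difference of empirical risks fluctuates on the scale $\sqrt{\gamma/n}$, which is $\sqrt p/n$ when $\nu=1$.
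\end{remark}

\section{Lower Bounds and Optimality}\label{sec:lower}

Algorithm~\ref{alg} may leave the convex hull of the candidates. The first lower bound shows that this is necessary. Estimators in this section may be randomized, and they know that $\sigma=1$.

\begin{thm}\label{thm:hull}
Let $n\ge1$, $A\ge1$ and $2\le K\le2^{(p-1)/2}$. There are $K$ candidates in $\cD$, with entries bounded by $A$, that have the following property. For every estimator $\widehat\bV$ with values in their convex hull, some $\bU\in\cD$ with entries bounded by one satisfies
\[
\E R(\widehat\bV)-\min_kR_k\ge\frac{pA^2\lfloor\log_2K\rfloor}{48n}.
\]
\end{thm}

The bound applies to DAGgr at every learning rate, to progressive mixtures, to the star algorithm and to $Q$-aggregation. None of them can satisfy Theorem~\ref{thm:main}. We now allow arbitrary estimators.

\begin{defn}[Minimax remainder]
For a set $\mathcal C$ of $p\times p$ matrices, let
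\[
\mathfrak M(\mathcal C)=\sup_{\bU^{(1)},\dots,\bU^{(K)}\in\cD}\ \inf_{\widehat\bV}\ \sup_{\bU\in\cD}\big\{\E R(\widehat\bV)-\min_kR_k\big\},
\]
where the infimum is over estimators with values in $\mathcal C$. Let $\mathcal Z$ be the set of matrices with zero diagonal.
\end{defn}

\begin{thm}\label{thm:minimax}
Let $p\ge2$, $2\le K\le e^{p^2}$ and $n\ge Cp^4$. Then, up to absolute constants,
\[
\mathfrak M(\mathcal Z)\asymp\frac{\log K}{n}\qquad\text{and}\qquad\mathfrak M(\cD)\asymp\frac{\sqrt{p\log K}+\log K}{n}.
\]
\end{thm}

\begin{remark}[Interpretation]
Acyclicity multiplies the optimal remainder by a factor of order $1+\sqrt{p/\log K}$. This does not follow from the known lower bounds for selecting a candidate, because the estimator may output any DAG, including the true one. The proof builds a problem in which every other DAG that can be found from the data is essentially no better than a candidate.
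\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

Arbitrary candidate DAGs can be combined into a single DAG with an oracle inequality that has leading constant one and needs no boundedness. For $n\gtrsim p^4$ and $\log K\le p^2$, the optimal remainder is $(\sqrt{p\log K}+\log K)/n$, compared with $\log K/n$ when cycles are allowed.

Several questions remain. We have not proved the $\sqrt p$ lower bound for smaller samples, and we do not know whether the factor $\nu$ is needed there. The ordering step takes exponential time, and we have not optimized the constants, so the procedure should be read as a statistical benchmark. It would be useful to know which remainder is attainable in polynomial time. Finally, our proofs use the equal-variance assumption, and our guarantees concern risk rather than recovery of the edge set.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

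Put $\m L=(\bI-\bU)^{-\top}$, so that $\bm X=\m L\bm\epsilon$, $\Sig=\m L\m L^\top$ and $\m S=\m L(\bI+\bZ)\m L^\top$. We use two standard inequalities.

First, with probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times p$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt m$ \citep[Theorem II.13]{ds}. For large $C_0$ and $0<x\le n$, this gives
\begin{equation}\label{eq:ds}
\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge1-4e^{-cn},\qquad\mathbb P\big\{\|\bZ\|>C\sqrt{(p+x)/n}\big\}\le2e^{-x}.
\end{equation}
Second, for a fixed symmetric $\m H$ and $y>0$, the Hanson--Wright inequality \citep[Theorem 1.1]{rv} gives
\begin{equation}\label{eq:hw}
\mathbb P\big\{|\tr(\bZ\m H)|>C\big(\|\m H\|_F\sqrt{y/n}+\|\m H\|\,y/n\big)\big\}\le2e^{-y}.
\end{equation}

\begin{lem}\label{lem:order}
Let $1\le x\le n$. On $\mathcal E_1$, outside an event of probability at most $Ce^{-x}$, we have $G(\widehat\tau)\le C(p\nu+x)/n$.
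\end{lem}

\begin{proof}
\emph{Step 1: A basic inequality.} Let $u_j^\tau=\mathrm{RSS}_j^\tau/(m_j^\tau v_j^\tau)$. On $\mathcal E_1$, we have $u_j^\tau\in[1/2,2]$ for all $\tau$ and $j$. Neither $\prod_j\mathrm{RSS}_j^\tau=\det(m\m S)$ nor $\prod_jm_j^\tau$ depends on $\tau$. Hence $\widehat\tau$ also minimizes $\sum_j\phi(v_j^\tau u_j^\tau)$.

Apply the identity $\phi(st)=\phi(s)+\phi(t)+(s-1)(t-1)$ with $s=vu$ and $t=1/u$. Together with \eqref{eq:phi}, it gives $\phi(v)\le C\{\phi(vu)+(u-1)^2\}$ for $v>0$ and $u\in[1/2,2]$. Comparing $\widehat\tau$ with $\tau^*$, we obtain on $\mathcal E_1$
\begin{equation}\label{eq:basic}
G(\widehat\tau)\le C\big(\|\m u^{\tau^*}-\m1\|^2+\|\m u^{\widehat\tau}-\m1\|^2\big).
\end{equation}

\emph{Step 2: A bound with a logarithm.} Fix $\tau$. Conditioning on successive columns shows that the variables $m_j^\tau u_j^\tau$ are independent, with laws $\chi^2_{m_j^\tau}$. Chernoff's bound gives $\mathbb P\{\phi(u_j^\tau)>t\}\le2e^{-m_j^\tau t/2}$, and so $\E\exp\{m_j^\tau\phi(u_j^\tau)/4\}\le3$. By Markov's inequality and a union bound over the $p!$ orderings,
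\[
\max_\tau\sum_j\phi(u_j^\tau)\le C\{p\log(ep)+x\}/n
\]
with probability at least $1-e^{-x}$. By \eqref{eq:phi} and \eqref{eq:basic}, $G(\widehat\tau)$ obeys a bound of the same form.

This proves the lemma unless $n\ge p^2\log^3(ep)$ and $x\le p\log(ep)$, which we now assume. On the event just obtained, $\widehat\tau$ and $\tau^*$ belong to the deterministic set
\[
\mathcal T=\{\tau:G(\tau)\le Cp\log(ep)/n\}.
\]

\emph{Step 3: Good orderings have almost the true residuals.} Identify each linear function of $\bm\epsilon$ with its coefficient vector. For a set $\mathcal J$ of nodes, let $\m P_{\mathcal J}$ and $\m E_{\mathcal J}$ be the orthogonal projectors onto the spans of $(X_i)_{i\in\mathcal J}$ and $(\epsilon_i)_{i\in\mathcal J}$. The $\mathcal J\times\mathcal J$ block of $\m P_{\mathcal J}$ is $\m L_{\mathcal{JJ}}^\top\Sig_{\mathcal{JJ}}^{-1}\m L_{\mathcal{JJ}}$. Its determinant is $1/\det\Sig_{\mathcal{JJ}}$, because $\m L_{\mathcal{JJ}}$ is unit triangular in the order $\tau^*$. Applying $1-t\le-\log t$ to its eigenvalues gives
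\[
\|\m P_{\mathcal J}-\m E_{\mathcal J}\|_F^2=2\{|\mathcal J|-\tr(\m P_{\mathcal J}\m E_{\mathcal J})\}\le2\log\det\Sig_{\mathcal{JJ}}.
\]
If $\mathcal J$ is an initial segment of $\tau$, then
\[
\log\det\Sig_{\mathcal{JJ}}=\sum_{j\in\mathcal J}\log v_j^\tau\le\sqrt{2pG(\tau)},
\]
by Cauchy--Schwarz and the inequality $\phi(v)\ge(\log v)^2/2$ for $v\ge1$.

Let $\m q_j$ be the unit vector representing the population residual of $X_j$ in the order $\tau$. Choose its sign so that $\m q_j^\top\m e_j\ge0$, where $\m e_j$ is the $j$th coordinate vector. The matrix $\m Q_\tau$ with columns $\m q_j$ is orthogonal. Also, $\m q_j\m q_j^\top-\m e_j\m e_j^\top$ is the difference of the matrices $\m P_{\mathcal J}-\m E_{\mathcal J}$ for two consecutive initial segments. For $\tau\in\mathcal T$, therefore,
\begin{equation}\label{eq:align}
\|\m q_j-\m e_j\|^2\le\|\m q_j\m q_j^\top-\m e_j\m e_j^\top\|_F^2\le8\sqrt{2pG(\tau)}\le C/\log(ep).
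\end{equation}

\emph{Step 4: Removing the logarithm.} The ratio $\mathrm{RSS}_j^\tau/(mv_j^\tau)$ is a Schur complement in $\bI+\m Q_\tau^\top\bZ\m Q_\tau$. On $\mathcal E_1$ it follows that
\[
|u_j^\tau-1-\m q_j^\top\bZ\m q_j|\le C(\|\bZ\|^2+p/n).
\]
By \eqref{eq:ds}, outside an event of probability $2e^{-x}$ these errors have Euclidean norm at most $C\sqrt p\,(p+x)/n$ for every $\tau$. This is at most $C\sqrt{(p+x)/n}$, since $p(p+x)\le2n$.

Let $\mathcal N$ be a $1/2$-net of the unit sphere with $|\mathcal N|\le5^p$. Then
\[
\|(\m q_j^\top\bZ\m q_j)_j\|\le2\max_{\m t\in\mathcal N}\big[\tr\{\bZ\diag(\m t)\}+\tr(\bZ\m H_{\tau,\m t})\big],
\]
where $\m H_{\tau,\m t}=\m Q_\tau\diag(\m t)\m Q_\tau^\top-\diag(\m t)$. For $\tau\in\mathcal T$, \eqref{eq:align} gives
\[
\|\m H_{\tau,\m t}\|_F\le2\|(\m Q_\tau-\bI)\diag(\m t)\|_F\le C/\sqrt{\log(ep)} .
\]
Apply \eqref{eq:hw} to each $\diag(\m t)$ with $y=p\log5+x$. Apply it to each $\m H_{\tau,\m t}$ with $y=p\log5+\log p!+x\le Cp\log(ep)$. Outside a further event of probability $4e^{-x}$, both traces are at most $C\sqrt{(p+x)/n}$ for all $\m t\in\mathcal N$ and $\tau\in\mathcal T$. Thus $\max_{\tau\in\mathcal T}\|\m u^\tau-\m1\|^2\le C(p+x)/n$, and \eqref{eq:basic} completes the proof.
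\end{proof}

The next lemma shows that the gain from averaging also controls the error
\[
\Delta_{kl}=\big|\widehat R(\bU^{(k)})-\widehat R(\bU^{(l)})-R_k+R_l\big|.
\]

\begin{lem}\label{lem:pair}
On $\mathcal E_1$, for all $k,l$,
\begin{equation}\label{eq:gain}
F(\Om_{kl}^\circ)\le(R_k+R_l)/2-\Gamma_{kl}.
\end{equation}
Let $x\ge1$ and $y=y_k+y_l+x$. On $\mathcal E_1$, outside an event of probability at most $6e^{-x}$, all pairs satisfy
\begin{equation}\label{eq:noise}
\Delta_{kl}\le g_{kl}+C_3\psi(y)\qquad\text{and}\qquad\Delta_{kl}\le\max(g_{kl},d_{kl})+C_3\psi_0(y),
\end{equation}
where $C_3$ depends only on $C_1$.
\end{lem}

\begin{proof}
On $\mathcal E_1$, we have $|\widehat\sigma^2-1|\le\delta$ and $\Sig/2\preceq\m T\preceq2\Sig$. Since $\Om_{kl}\succeq\Om_{kl}^\circ$,
\[
\tr\{\Sig(\Om_{kl}-\Om_{kl}^\circ)\}\ge\frac12\sum_i(\lambda_i-4)_+,\qquad
\log\frac{\det\Om_{kl}}{\det\Om_{kl}^\circ}\le\frac14\sum_i(\lambda_i-4)_+ .
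\]
Together with $F(\Om_{kl})=(R_k+R_l)/2-\log\det\Om_{kl}$, these prove \eqref{eq:gain}.

Now fix $k,l$ and drop them from $\Gamma,g,d,\Delta$. Define the deterministic matrices
\[
\m A_k=\m L^\top\Om_k\m L,\quad\m A=\frac{\m A_k+\m A_l}2,\quad\m H=\m A_k-\m A_l,\quad\m M=\tfrac12\m A^{-1/2}\m H\m A^{-1/2}.
\]
Then $\Delta=|\tr(\bZ\m H)|$. The matrices $\m A^{1/2}(\bI\pm\m M)\m A^{1/2}$ equal $\m A_k$ and $\m A_l$, which are positive definite with determinant one. Hence
\[
\|\m M\|\le1,\qquad\|\m M\|_F^2\le-\log\det(\bI-\m M^2)=2\log\det\Om_{kl}\le2\Gamma .
\]

Let $\m P$ be the spectral projector of $\m A$ for eigenvalues at most $16$. Put $\m P'=\bI-\m P$ and $s=\tr(\m P'\m A)$. Since $\m T\succeq\Sig/2$, the ordered eigenvalues $\mu_i$ of $\m A$ satisfy $\lambda_i\ge\mu_i/2$. Thus $\mu_i>16$ implies $\lambda_i-4\ge\mu_i/4$, and so $s\le16\Gamma$.

Split $\m H=\m H_1+\m H_2$ with $\m H_1=\m P\m H\m P$. Then $\|\m H_1\|\le32$ and $\|\m H_1\|_F\le32\sqrt{2\Gamma}$. Furthermore,
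\[
\|\m P'\m H\m P'\|_*\le2s,\qquad\|\m P'\m H\m P\|_*\le8\tr(\m P'\m A^{1/2})\le2s,
\]
so $\|\m H_2\|_*\le6s\le96\Gamma$.

Apply \eqref{eq:hw} at level $y$ to $\m H$, $\m H_1$ and $\m H_2$, for every pair. The total failure probability is at most $6e^{-x}$, because $\sum_ke^{-y_k}\le1$. We also have $|\tr(\bZ\m H_2)|\le\delta\|\m H_2\|_*$ on $\mathcal E_1$, which covers the range $y>n$. Consequently,
\begin{equation}\label{eq:raw}
\Delta\le C\sqrt{\Gamma y/n}+Cy/n+96\,\Gamma\min\{\delta,C\sqrt{y/n}\}.
\end{equation}
Since $\Gamma\le\gamma+3g$ and $288\delta<1/2$, Young's inequality gives
\[
\Delta\le g+C(\sqrt\gamma+\gamma)\sqrt{y/n}+Cy/n .
\]
As $p\le n$, we have $\sqrt\gamma+\gamma\le(\sqrt{C_1}+C_1)\nu\sqrt{p/n}$. This proves the first bound in \eqref{eq:noise}.

For the second, suppose first that $\Gamma>2\gamma$. Then $\Gamma\le6g$, and since $576\delta<3/4$, \eqref{eq:raw} gives $\Delta\le g+Cy/n$. Suppose instead that $\Gamma\le2\gamma$. Then $\|\m A\|\le\kappa:=16+32\gamma$. Put $\m B_k=\m L^\top(\bI-\bU^{(k)})$, so that $\m A_k=\m B_k\m B_k^\top$. We have $\|\m B_k\|^2,\|\m B_l\|^2\le2\kappa$ and $\|\m B_k-\m B_l\|_F^2\le9d$. Hence $\|\m H\|_F\le C\sqrt{\kappa d}$ and $\|\m H\|\le2\kappa$. The bound \eqref{eq:hw} for $\m H$ now gives $\Delta\le d+C\kappa y/n$, as required.
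\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every possible output of Algorithm~\ref{alg} lies in $\cD$.

\emph{High probability.} Let $1\le x\le n$. The ordering $\widehat\tau$ and the matrix $\Om^\circ_{\hat k\hat l}$ depend only on $\mathcal S_1$, so Lemma~\ref{lem:round} applies to them conditionally on $\mathcal S_1$. Work on the event where $\mathcal E_1$, $\mathcal E_2$ and the conclusions of Lemmas~\ref{lem:round}--\ref{lem:pair} all hold. Its complement has probability at most $Ce^{-x}+4e^{-cn}$.

We claim that the matrix $\bV$ from Step~5 satisfies
\begin{equation}\label{eq:step5}
R(\bV)\le(R_{\hat k}+R_{\hat l})/2-g_{\hat k\hat l}+Cx/n .
\end{equation}
If $g_{\hat k\hat l}=0$, one of $(\hat k,\hat k)$ and $(\hat l,\hat l)$ is also a minimizer in Step~4. Then $\hat k=\hat l$ by the tie-breaking rule, and \eqref{eq:step5} is trivial. Otherwise, Lemmas~\ref{lem:round} and~\ref{lem:order} and \eqref{eq:gain} give
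\[
R(\bV)\le(R_{\hat k}+R_{\hat l})/2-\Gamma_{\hat k\hat l}+C(p\nu+x)/n .
\]
This $C$ does not depend on $C_1$ or $C_2$. Taking $C_1\ge C$ proves \eqref{eq:step5}.

Fix any $k$. Compare $(\hat k,\hat l)$ with the pairs $(k,\hat k)$ and $(k,\hat l)$ in Step~4, and average the two inequalities. This yields
\begin{equation}\label{eq:select}
(Q_{\hat k}+Q_{\hat l})/2-g_{\hat k\hat l}\le Q_k-(g_{k\hat k}+g_{k\hat l})/2 .
\end{equation}
Take $C_2=2C_3$. The function $\psi$ is subadditive, so \eqref{eq:noise} gives, for every $j$,
\[
R_j-R_k\le Q_j-Q_k+g_{kj}+C\psi(y_k+x).
\]
Average this over $j=\hat k$ and $j=\hat l$, and use \eqref{eq:step5} and \eqref{eq:select}. We obtain $R(\bV)\le R_k+C\psi(y_k+x)$.

On $\mathcal E_1$ we have $(1-\delta)R\le\widehat R\le(1+\delta)R$, so Step~6 cannot increase the risk. Replacing $x$ by $x+C$, and adjusting $c$ and $C_0$, gives the high-probability statement in~(a).

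For~(b), a plain midpoint has risk
\[
(R_k+R_l)/2-\|\m B_k-\m B_l\|_F^2/4\le(R_k+R_l)/2-d_{kl}
\]
on $\mathcal E_1$. Thus \eqref{eq:step5} holds with $\max(g,d)$ in place of $g$. The rest of the argument is unchanged, using $\psi_0$ and the second bound in \eqref{eq:noise}.

\emph{Expectation.} Steps~2 and~6 ensure that, almost surely,
\[
\widehat R(\widehat\bU)\le2\widehat R(\bV_0)\le2\sum_j\mathrm{RSS}_j^{\tau^*}/m_j^{\tau^*}\le4p\,\|\bI+\bZ\|.
\]
Hence $R(\widehat\bU)\le4p\tr(\bI+\bZ)\tr\{(\bI+\bZ)^{-1}\}$. The diagonal entries of these two matrices have laws $\chi^2_m/m$ and $m/\chi^2_{m-p+1}$. Both have bounded fourth moments when $C_0$ is large, so $\{\E R(\widehat\bU)^2\}^{1/2}\le Cp^3$.

With the constant $C$ of the high-probability bound, put $Y=R(\widehat\bU)-\min_k\{R_k+C\psi(y_k)\}$ and $r=C\psi(1)$. Since $\psi(y+x)\le\psi(y)+x\psi(1)$ for $x\ge1$, we have $\mathbb P(Y>rx)\le e^{-x}$ for $1\le x\le cn$. Integrating the tail and using Cauchy--Schwarz,
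\[
\E Y\le2r+\E\{R(\widehat\bU)\I(Y>rcn)\}\le2r+Cp^3e^{-cn/2}\le C\psi(1).
\]
As $y_k\ge1$, this completes~(a). The same argument applies to $\widehat\bU_0$ and $\psi_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hull}}

\begin{proof}
We use Assouad's hypercube method. Let $b=\lfloor\log_2K\rfloor$ and $h=1/(2\sqrt n)$. For $\bm\omega\in\{-1,1\}^b$, the true matrix has entries $U_{i,b+1}=h\omega_i$ for $i\le b$, and zeros elsewhere. For $\m z\in[-1,1]^b$, let $\bV_{\m z}$ have entries
\[
V_{b+1,j}=A,\qquad V_{ij}=-Ahz_i\qquad(i\le b,\ j>b+1),
\]
and zeros elsewhere. The candidates are the $\bV_{\m z}$ with $\m z\in\{-1,1\}^b$, repeated if necessary. Their convex hull is $\{\bV_{\m z}:\m z\in[-1,1]^b\}$.

The residual of $\bV_{\m z}$ at a node $j>b+1$ is $\epsilon_j-A\epsilon_{b+1}-Ah\sum_i(\omega_i-z_i)\epsilon_i$. Therefore
\[
R(\bV_{\m z})-\min_kR_k=(p-b-1)A^2h^2\|\m z-\bm\omega\|^2 .
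\]
Two values of $\bm\omega$ that differ in one sign give data laws with Kullback--Leibler divergence $2nh^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\bm\omega$, every estimator thus has $\mathbb P(\widehat z_i\omega_i\le0)\ge1/4$ for each $i$. Hence $\E\|\widehat{\m z}-\bm\omega\|^2\ge b/4$. The result follows from $p-b-1\ge p/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bounds follow from Theorem~\ref{thm:main} with a uniform prior, since $n\ge Cp^4$ implies $\nu=1$. For the lower bounds, put $h=\zeta/\sqrt n$, where $\zeta>0$ is a sufficiently small absolute constant. Constants $C$ below do not depend on $\zeta$. Candidate lists with fewer than $K$ members are filled by repetition.

\paragraph{The term $\log K/n$.} Let $b=\min\{\lfloor\log_2K\rfloor,\binom p2\}$, so that $b\ge c\log K$. Put independent uniform values $\pm h$ in $b$ fixed positions of $\bU$ above the diagonal, and zeros elsewhere. Take all $2^b$ such matrices as candidates. Then $\min_kR_k=p$ and $\|\bU\|_F=h\sqrt b\le\zeta$.

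For $\bV\in\mathcal Z$, let $\m D=(\bI-\bU)^{-1}(\bU-\bV)$. Then $R(\bV)-p=2\tr\m D+\|\m D\|_F^2$, where
\[
\tr\m D=-\tr(\bU\bV)-\tr\{\bU^2(\bI-\bU)^{-1}\bV\},\qquad\|\m D\|_F^2\ge(1-2\zeta)\|\bU-\bV\|_F^2 .
\]
The last trace is at most $2\zeta\|\bU\|_F\|\bV\|_F$ in absolute value. For small $\zeta$, it follows that
\[
R(\bV)-p\ge\tfrac12(\|\bU\|_F^2+\|\bV\|_F^2)-2\tr\{\bU(\bV+\bV^\top)\}.
\]
Let $\overline\bU$ be the posterior mean of $\bU$. For any $\bV$, the posterior mean of the right side is at least $bh^2/2-8\|\overline\bU\|_F^2$.

Changing one sign changes the data law by at most $C\zeta^2$ in Kullback--Leibler divergence, and hence by at most $C\zeta$ in total variation. The expected absolute posterior mean of a sign equals the total variation distance between the two data laws conditional on that sign. So $\E\|\overline\bU\|_F^2\le C\zeta bh^2$, and for small $\zeta$,
\begin{equation}\label{eq:easy}
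\mathfrak M(\cD)\ge\mathfrak M(\mathcal Z)\ge bh^2/4\ge c\log K/n .
\end{equation}

\paragraph{Reduction to orientations.} The term $\sqrt{p\log K}/n$ uses models whose covariance matrices differ only on the diagonal. Consider a triangle-free undirected graph with positive edge weights $w_{ij}$ and total weight $W$. Set $w_{ij}=0$ for non-edges. For orderings $\tau,\rho$, define
\[
\theta_j^\tau=\sum_{i\text{ precedes }j\text{ in }\tau}w_{ij},\qquad D(\tau,\rho)=\|\bm\theta^\tau-\bm\theta^\rho\|.
\]
Thus $\bm\theta^\tau$ is the vector of weighted in-degrees when the edges are oriented by $\tau$.

\begin{lem}\label{lem:complete}
Suppose that $hW\le c$. For each ordering $\rho$ there is $\bU^\rho\in\cD_\rho$, with model covariance $\Sig^\rho$, such that the following holds. If the true matrix is $\bU^\rho$, then every ordering $\tau$ satisfies
\begin{equation}\label{eq:Glow}
\sqrt{2G(\tau)}\ge hD(\tau,\rho)-C(hW)^2 .
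\end{equation}
Moreover, both $\|(\Sig^\tau)^{-1/2}\Sig^\rho(\Sig^\tau)^{-1/2}-\bI\|_F$ and $\sqrt{2\{R(\bU^\tau)-R(\bU^\rho)\}}$ are at most
\begin{equation}\label{eq:Rup}
(1+C\sqrt{hW})\,hD(\tau,\rho)+C(hW)^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $\m B$ have entries $\sqrt{hw_{ij}}$, so that $\|\m B\|\le\sqrt{2hW}\le1/2$. We construct $\Sig^\rho=\bI+\m B+\diag(\m d^\rho)$ recursively along $\rho$. If $\mathcal J$ is the set of predecessors of $j$, put
\[
d_j^\rho=\m B_{j\mathcal J}(\Sig^\rho_{\mathcal{JJ}})^{-1}\m B_{\mathcal Jj}.
\]
All conditional variances in the order $\rho$ then equal one, so $\Sig^\rho$ is the covariance of model \eqref{eq:model} for some $\bU^\rho\in\cD_\rho$. Inductively, $\Sig^\rho_{\mathcal{JJ}}\succeq\bI/2$ and $0\le d_j^\rho\le2hW$. In particular, $\|\Sig^\rho-\bI\|\le C\sqrt{hW}$.

Now let $\mathcal J$ be the set of predecessors of $j$ in an arbitrary ordering $\tau$. We have $\|\m B_{\mathcal Jj}\|^2=h\theta_j^\tau$. We also have $\m B_{j\mathcal J}\m B_{\mathcal{JJ}}\m B_{\mathcal Jj}=0$, because there are no triangles. Expanding the inverse to first order gives
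\[
\big|\m B_{j\mathcal J}(\Sig^\rho_{\mathcal{JJ}})^{-1}\m B_{\mathcal Jj}-h\theta_j^\tau\big|\le Ch^2W\theta_j^\tau .
\]
Since $\sum_j\theta_j^\tau=W$, it follows that
\[
\|\m d^\rho-h\bm\theta^\rho\|\le C(hW)^2,\qquad\|\m v^\tau-\m1-h(\bm\theta^\rho-\bm\theta^\tau)\|\le C(hW)^2 .
\]
For $|t|\le ChW$ we have $|2\phi(1+t)-t^2|\le ChWt^2$. Together with the second bound and $D(\tau,\rho)\le2W$, this gives \eqref{eq:Glow}.

The first bound gives \eqref{eq:Rup} for the Frobenius norm, because $\Sig^\rho-\Sig^\tau=\diag(\m d^\rho-\m d^\tau)$. Let $1+t_i$ be the eigenvalues of $(\Sig^\tau)^{-1}\Sig^\rho$. Their product is one and $|t_i|\le ChW$. Hence $R(\bU^\tau)-R(\bU^\rho)=\sum_i\phi(1+t_i)$, which gives \eqref{eq:Rup} for the risk.
\end{proof}

\paragraph{A rigid graph.} Let $N=32M$ with $M$ an integer and $N\ge N_0$, a large absolute constant. Put $\eta=N^{-1/2}$ and $\alpha=1+\eta/2$. The graph has four \emph{hubs} $\mathsf u,\mathsf u',\mathsf v,\mathsf v'$ and further nodes $\mathsf a_i,\mathsf b_i,\mathsf c_i,\mathsf d_i$ for $i\le N$. Its edges, their weights and a reference orientation are
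\begin{gather*}
\mathsf a_i\xrightarrow{\ \alpha\ }\mathsf u\xrightarrow{\ \alpha N\ }\mathsf u'\xrightarrow{\ \alpha\ }\mathsf b_i\xrightarrow{\ \eta\ }\mathsf c_i,\\
\mathsf a_i\xrightarrow{\ 32\ }\mathsf v\xrightarrow{\ N\ }\mathsf v'\xrightarrow{\ 1\ }\mathsf d_i .
\end{gather*}
The graph is triangle-free and has $W\le40N$. We use the following orientations.
\begin{itemize}
\item $\tau_0$ is the reference orientation, and $\tau_1$ reverses all edges in the first row. These will give the candidates.
\item For $s\in\{-1,1\}$ and an $M$-element set $\mathcal I\subset\{1,\dots,N\}$, the orientation $\rho(s,\mathcal I)$ reverses $\mathsf a_i\mathsf v$ for $i\in\mathcal I$, the edge $\mathsf v\mathsf v'$, and all edges $\mathsf v'\mathsf d_i$. If $s=1$, it also reverses all edges $\mathsf b_i\mathsf c_i$. These will give the true models.
\end{itemize}
Every undirected cycle uses two edges between $\mathsf u$ and the nodes $\mathsf a_i$. In each orientation above, these edges all enter $\mathsf u$ or all leave it. So each orientation is acyclic, and we identify it with one of its topological orderings.

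In all of them, the hubs $\mathsf u,\mathsf u',\mathsf v,\mathsf v'$ have weighted in-degrees $\alpha N,\alpha N,32N,N$. The other in-degrees are
\[
\begin{array}{c|cccc}
&\mathsf a_i&\mathsf b_i&\mathsf c_i&\mathsf d_i\\\hline
\tau_0&0&\alpha&\eta&1\\
\tau_1&\alpha&\eta&0&1\\
\rho(-1,\mathcal I)&32\I(i\in\mathcal I)&\alpha&\eta&0\\
\rho(1,\mathcal I)&32\I(i\in\mathcal I)&\alpha+\eta&0&0
\end{array}
\]
For $\rho=\rho(s,\mathcal I)$, the table gives
\begin{equation}\label{eq:cand}
D(\tau_0,\rho)^2=33N+2\I(s=1),\qquad D(\tau_1,\rho)^2=33N+s\sqrt N+\tfrac12+\I(s=-1).
\end{equation}
The sign $s$ thus decides which candidate is better. The next lemma shows that no ordering does appreciably better than a candidate, unless it finds a sizable part of $\mathcal I$.

For any ordering $\tau$, let $\iota(\tau)=\I(\mathsf u'\text{ precedes }\mathsf u)$ and $\mathcal I_\tau=\{i:\mathsf v\text{ precedes }\mathsf a_i\}$. Say that $\tau$ \emph{locates} $\mathcal I$ if
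\[
|\mathcal I_\tau|\le9M/8\qquad\text{and}\qquad|\mathcal I_\tau\cap\mathcal I|>M/4 .
\]

\begin{lem}\label{lem:rigid}
If $\tau$ does not locate $\mathcal I$, then $D(\tau,\rho(s,\mathcal I))^2\ge33N+\iota(\tau)s\sqrt N-4100$.
\end{lem}

\begin{proof}
Write $\rho=\rho(s,\mathcal I)$ and $\iota=\iota(\tau)$.

\emph{Case 1: $\mathsf v'$ precedes $\mathsf v$ in $\tau$.} Then $\theta^\tau_{\mathsf v}-\theta^\rho_{\mathsf v}=32(M-|\mathcal I_\tau|)$. If $|\mathcal I_\tau|$ differs from $M$ by more than $M/8$, this coordinate alone contributes at least $N^2/64\ge34N$. Otherwise $|\mathcal I_\tau\cap\mathcal I|\le M/4$, so the symmetric difference of $\mathcal I_\tau$ and $\mathcal I$ has at least $11M/8$ elements. Each corresponding node $\mathsf a_i$ contributes at least $(32-\alpha)^2\ge900$, and the total again exceeds $34N$. This is more than required.

\emph{Case 2: $\mathsf v$ precedes $\mathsf v'$ in $\tau$.} Then $\tau$ and $\tau_\iota$ agree on both edges between hubs. Let $f$ be the total weight of the edges between a hub and a non-hub on which they disagree. At each hub, the edges to non-hubs all enter or all leave under $\tau_\iota$, so their reversals cannot cancel. Summing over the four hubs gives $\|\bm\theta^\tau-\bm\theta^{\tau_\iota}\|^2\ge f^2/4$.

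The vector $\m r=\bm\theta^{\tau_\iota}-\bm\theta^\rho$ vanishes at the hubs, and its entries are bounded by $32$ in absolute value. Reversing an edge $j\to j'$ of $\tau_\iota$ adds $w_{jj'}(r_j-r_{j'})$ to $\m r^\top(\bm\theta^\tau-\bm\theta^{\tau_\iota})$. The edges at hubs therefore contribute at least $-32f$. Each edge $\mathsf b_i\mathsf c_i$ contributes at least $-2\eta^2$. Indeed, $|r_{\mathsf c_i}|\le\eta$ always, while $|r_{\mathsf b_i}|\le\eta$ if $\iota=0$ and $r_{\mathsf b_i}<0$ if $\iota=1$. Hence
\[
D(\tau,\rho)^2\ge\|\m r\|^2-64f-4+f^2/4\ge\|\m r\|^2-4100,
\]
and \eqref{eq:cand} finishes the proof.
\end{proof}

\paragraph{The term $\sqrt{p\log K}/n$.} Now let $b=\lfloor\log_2K\rfloor$, and let $N$ be the largest multiple of $32$ with $b(4N+4)\le p$. If there is no such $N\ge N_0$, then $p\le CN_0b$, and \eqref{eq:easy} already gives the result.

Otherwise take $b$ disjoint copies of the graph, called blocks, and leave the other nodes isolated. The $2^b$ candidates use $\bU^{\tau_0}$ or $\bU^{\tau_1}$ in each block. The true matrix uses $\bU^{\rho(s,\mathcal I)}$ in each block, with all the signs $s$ and sets $\mathcal I$ independent and uniform.

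Since $N^4\le p^4\le n$, we have $hN^2\le\zeta$, and Lemma~\ref{lem:complete} applies. We have $(hW)^2\le C\zeta h$, and \eqref{eq:Rup} is at most $h\{D(\tau,\rho)+C\sqrt\zeta\}$ whenever $D(\tau,\rho)\le6\sqrt N$. In each block, choose $\tau_1$ if $s=-1$ and $\tau_0$ otherwise. By \eqref{eq:cand},
\begin{equation}\label{eq:oracle}
\E\min_kR_k-p\le\frac{bh^2}2\Big(33N-\frac{\sqrt N}2+C\sqrt{\zeta N}+C\Big).
\end{equation}

Let $\widehat\bV$ be any DAG-valued estimator, and let $\tau$ be a topological ordering of it. By \eqref{eq:G}, $R(\widehat\bV)-p\ge G(\tau)$. The blocks are independent, so $G(\tau)$ is the sum of the corresponding quantities for the restrictions of $\tau$ to the blocks. Fix one block and call its term $G_1$. We need two facts about this block.

\emph{The sign is hard to detect.} For each $\mathcal I$, we have $D(\rho(1,\mathcal I),\rho(-1,\mathcal I))=\sqrt2$. The Kullback--Leibler divergence between the two data laws is $n/2$ times the excess risk, which by \eqref{eq:Rup} makes it at most $C\zeta^2$. For small $\zeta$, Pinsker's inequality gives $|\E\{\iota(\tau)s\}|\le1/8$.

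\emph{The set is hard to locate.} Let $\mathbb Q$ be the joint law obtained by drawing this block's data from $N(\m0,\Sig^{\tau_0})$, with everything else unchanged. Under $\mathbb Q$, the ordering $\tau$ is independent of $\mathcal I$. Let $q=\lceil M/4\rceil$. Any $q$ given indices all lie in $\mathcal I$ with probability at most $32^{-q}$. A union bound over the $q$-element subsets of $\mathcal I_\tau$ gives
\[
\mathbb Q(\tau\text{ locates }\mathcal I)\le\Big(\frac{e\cdot9M/8}{32q}\Big)^q\le2^{-M/4}.
\]
Let $1+t_i$ be the eigenvalues of $(\Sig^{\tau_0})^{-1}\Sig^{\rho(s,\mathcal I)}$. Given $(s,\mathcal I)$, the second moment under $\mathbb Q$ of the likelihood ratio $d\mathbb P/d\mathbb Q$ is
\[
\prod_i(1-t_i^2)^{-n/2}\le\exp\Big(n\sum_it_i^2\Big)\le e^{C\zeta^2N},
\]
by \eqref{eq:Rup} and \eqref{eq:cand}. For small $\zeta$, Cauchy--Schwarz gives $\mathbb P(\tau\text{ locates }\mathcal I)\le2^{-M/16}$.

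When $\tau$ locates $\mathcal I$, use $G_1\ge0$. When it does not, use \eqref{eq:Glow} and Lemma~\ref{lem:rigid}. The two facts then give
\[
\E G_1\ge\frac{h^2}2\Big(33N-\frac{\sqrt N}8-C\zeta\sqrt N-C-CN2^{-M/16}\Big).
\]
Sum over the blocks and subtract \eqref{eq:oracle}. Choosing first $\zeta$ small and then $N_0$ large, we obtain
\[
\mathfrak M(\cD)\ge\frac{bh^2}2\Big(\frac38\sqrt N-C\sqrt{\zeta N}-C\Big)\ge\frac{\zeta^2b\sqrt N}{8n}\ge c\,\frac{\sqrt{p\log K}}n,
\]
because $N\ge cp/b$. Together with \eqref{eq:easy}, this proves Theorem~\ref{thm:minimax}.\qed

\end{document}
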